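# Semantic Security for Quantum Wiretap Channels: Arbitrary Dimension and Short Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct modular, semantically secure codes for classical-quantum wiretap channels $(W,V)$ with outputs on separable Hilbert spaces. Let $P$ be a finitely supported input distribution and let $0<R<\chi(P;W)-\chi(P;V)$. An explicit biregular irreducible (BRI) function with a seed of $nR+O(\log(n/\varepsilon))$ bits achieves rate $R$ with leakage $\varepsilon$, for every $\varepsilon$ down to $2^{-\Omega(n)}$. The constants depend on the channel, $P$ and $R$. The theorem of Boche, Cai, Deppe, Ferrara and Wiese needs finite dimension and about $n\chi(P;W)$ seed bits.

For channel-independent BRI functions, our seed length is optimal up to the constant in the second term. Bounds based on the second eigenvalue cannot reach it. We also show that the usual classical route to short seeds, a random function, fails if the eavesdropper's observables may form an arbitrary von Neumann algebra. The one-shot security bound for our function holds in that model too.

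## 1 Introduction

A wiretap code is semantically secure if the eavesdropper learns almost nothing about the message, whatever its distribution. A modular code divides the work between an ordinary transmission code and a security function selected by a public seed. The sender picks a random preimage of the message under this function and transmits the corresponding codeword.

Boche, Cai, Deppe, Ferrara and Wiese [1] proved that the BRI functions of [2] give modular codes of rate $\chi(P;W)-\chi(P;V)$ for finite-dimensional classical-quantum channels. Their function has as many seeds as the transmission code has codewords. They point out that the seed length affects the efficiency of the derandomized code, and they ask for an extension to continuous quantum channels.

Theorem 4.9 strengthens this result in three ways.

- Both outputs may be infinite dimensional. The underlying one-shot bound applies to any transmission code, including energy-constrained codes for thermal-noise channels.
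- For $k$ message bits and leakage $2^{-\ell}$, where $\log n\le\ell\le n/C$, the seed has $k+C\ell$ bits. Here $C$ depends on the channel, the input distribution and the rate. The security function can be evaluated and inverted in polynomial time.
- After derandomization, error and leakage remain exponentially small in the total blocklength. The derandomized code of [1] has bounds exponential in its square root.

We make no claim about the complexity of the transmission code.

Two natural approaches fail to give this seed length. Bounds based on the second eigenvalue need about $k+n\chi(P;V)$ seed bits (Proposition 4.2). Random functions are excellent against classical eavesdroppers [3]. Section 5 shows, however, that they can be broken by an eavesdropper with logarithmic max-information in the von Neumann algebra model of side information [4]. We do not know whether this attack has a finite-dimensional version.

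Several later papers treat parts of the problem. Mosaics of designs give explicit security functions for quantum channels, again analysed by second moments [5]. Random codes are semantically secure against infinite-dimensional eavesdroppers [6]. Sharp covering and hashing bounds appear in [7, 8], and those of [8] hold in infinite dimension. The recent work [9] combines hashing with expurgation of messages.

Our function comes from an invertible extractor, following [10, 11]. The closest earlier results concern extractors secure against quantum side information, with input length $L$ and error $\varepsilon$.

- Hashing uses a seed proportional to the output length or to the number of discarded bits [12, 13].
- Trevisan's extractor, when it extracts nearly all the entropy, uses a seed at least quadratic in $\log(L/\varepsilon)$ [14].
- Logarithmic seeds are known for extracting a constant fraction of a source of entropy rate above $1/2$ [15].
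- The preprint [16] applies block sources and sampling to high-entropy sources. It does not cover exponentially small errors, and it was withdrawn because of an error in its general reduction.

Theorem 4.7 gives seed length $O(\log(L/\varepsilon))$ at every constant entropy rate, with an arbitrarily small linear entropy loss and errors down to $2^{-\Omega(L)}$.

The architecture of the extractor is classical. Sampling and block extraction are due to [17, 18], and the recursive shortening of the seed is adapted from [19]. Extractors that are permutations appear in [20]. Min-entropy sampling against quantum side information goes back to [21]. The new ingredient is Lemma 4.5, an operator inequality that gives exponentially small sampling error with only constantly many blocks.

## 2 Basic Notations and Definitions

Logarithms are to base 2. A classical-quantum channel maps an input set $\mathcal X$ to density operators on a separable Hilbert space. For a finitely supported distribution $P$, put $PV=\sum_xP(x)V(x)$ and $\chi(P;V)=\sum_xP(x)D(V(x)\|PV)$. We use two standard facts.

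First, for $1<\beta\le2$ the Rényi relative entropy $D_\beta(\rho\|\sigma)=\frac1{\beta-1}\log\operatorname{tr}\rho^\beta\sigma^{1-\beta}$ is additive and does not increase under measurements. If $\rho\le K\sigma$, it is at most $\log K$ and tends to $D(\rho\|\sigma)$ as $\beta\downarrow1$ [22].

Second, suppose that $\|\rho_m-\rho\|_1\le a\le1$ for all $m$ in a finite set $\mathcal M$. Then for every distribution of $M$,
$$\chi(M;\rho_M)\le a\log|\mathcal M|+2\sqrt a. \tag{1}$$
This follows from the continuity bound [23, Lemma 2], applied to the joint state and a product state. It extends to separable spaces by truncation and lower semicontinuity.

For the one-shot results, the eavesdropper's system $E$ may be any unital C\*-algebra of operators on a Hilbert space. States are normalized positive functionals. A Hermitian functional $\varphi$ has norm $\|\varphi\|=\sup\varphi(\Lambda)$, taken over self-adjoint contractions $\Lambda$ in the algebra. Density operators with the trace norm are a special case.

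For a real matrix $B$ and self-adjoint $\Lambda_j$,
$$\sum_i\Big(\sum_jB_{ij}\Lambda_j\Big)^2\le\|B\|^2\sum_j\Lambda_j^2. \tag{2}$$
To see this, apply $B\otimes\mathrm{id}$ to the vector $(\Lambda_j\psi)_j$.

**Definition 2.1.** Let $q\ge2$. A channel $U$ from a finite set $\mathcal C$ to states is **$(q,I)$-bounded** if there is a state $\sigma$ such that
$$U(c)(A)^q\le2^I\sigma(A^q)\qquad\text{for all }c\in\mathcal C\text{ and }A\ge0.$$

If $U(c)\le2^I\sigma$ for all $c$, we say that the max-information is at most $I$. By Jensen's inequality, $U$ is then $(q,I)$-bounded for every $q$. For density operators, it suffices that
$$D_\beta(U(c)\|\sigma)\le I\quad\text{for all }c,\qquad q=\beta/(\beta-1). \tag{3}$$
Indeed, measure $A$ and apply Hölder's inequality to the two outcome distributions.

A **source** $X$ with side information $E$ is a finite family of positive functionals $\omega_x$ whose sum $\omega$ is a state. Classical variables are adjoined to $E$ by direct sums. Define
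$$\Delta(X|E)=\sum_x\Big\|\omega_x-\frac{\omega}{|\mathcal X|}\Big\|,\qquad
g_\kappa(X|E)=\sup\Big\{\sum_x\omega_x(Q_x):0\le Q_x\le1,\ \sum_xQ_x\le2^\kappa\Big\}.$$
Thus $g_\kappa$ is the success probability of guessing $X$ with a list of size $2^\kappa$. It increases with $\kappa$, and $g_\kappa\le2^\kappa g_0$ for $\kappa\ge0$. Adjoining independent classical variables to $E$ does not change it.

**Lemma 2.2.**

1. Let $Z$ be independent of $(X,E)$. Suppose a bijection depending on $Z$ maps $X$ to $(Y,X')$, where $Y$ has $b$ bits. Then $g_{\kappa-b}(X'|YZE)\le g_\kappa(X|E)$.
2. If $X$ is uniform on $\{0,1\}^L$ and $E$ is the output of a $(q,I)$-bounded channel $U$, then $g_\kappa(X|E)\le2^{(\kappa+I-L)/q}$.

*Proof.* For fixed $z$, the lists for the $2^b$ values of $Y$ together form a list of size $2^\kappa$ for $X$. Averaging over $z$ proves the first claim. For the second, $Q_x^q\le Q_x$ and concavity give
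$$\mathbb E_xU(x)(Q_x)\le\big(2^I\,\mathbb E_x\sigma(Q_x)\big)^{1/q}\le2^{(I+\kappa-L)/q}.\qquad\square$$

## 3 Semantic Security

### 3.1 Codes

The following notions are from [1, 2].

**Definition 3.1.** A function $f:\mathcal S\times\mathcal C\to\mathcal N$ is **biregular** on $\mathcal M\subseteq\mathcal N$ if, for each $m\in\mathcal M$, the numbers
$$d_{\mathcal S}=|f_s^{-1}(m)|,\qquad d_{\mathcal C}=|\{s:f_s(c)=m\}|$$
are positive and independent of $s$ and $c$. Let $\lambda_2(f,m)$ be the second largest eigenvalue of the positive semidefinite stochastic matrix
$$P_{f,m}(c,c')=\frac{|\{s:f_s(c)=f_s(c')=m\}|}{d_{\mathcal S}d_{\mathcal C}}.$$
The function is **BRI** if $\lambda_2(f,m)<1$ for every $m\in\mathcal M$.

Counting incidences gives $d_{\mathcal S}|\mathcal S|=d_{\mathcal C}|\mathcal C|$.

Take a transmission code for $W^{\otimes n}$ with codewords $x^n(c)$, $c\in\mathcal C$. In the **modular code**, the sender transmits $x^n(c)$ for a uniform $c\in f_s^{-1}(m)$. The receiver decodes $c$ and applies $f_s$. The seed $S$ is uniform, public and independent of the message. The **leakage** is the Holevo information between the message and the pair consisting of $S$ and the eavesdropper's output, maximized over all message distributions.

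Put $U(c)=V^{\otimes n}(x^n(c))$, and write $U(\mathcal D)$ for the average of $U$ over a set $\mathcal D$. The quantity we will bound is
$$a(f,U)=\max_{m\in\mathcal M}\mathbb E_S\big\|U(f_S^{-1}(m))-U(\mathcal C)\big\|.$$

### 3.2 Derandomization

As in [1], the sender can draw the seed herself, transmit it, and reuse it.

**Lemma 3.2.** Let the transmission code have maximum error $e$, and put $a=a(f,U)$.

1. The modular code has maximum error at most $e$. If $a\le1$, its leakage is at most $a\log|\mathcal M|+2\sqrt a$.
2. Suppose $|\mathcal S|\le|\mathcal C|^{N_0}$ and $Na\le1$. Sending the seed in $N_0$ codewords and using it for $N$ messages gives a code without common randomness. Its error is at most $(N_0+N)e$, and its leakage is at most $N^2a\log|\mathcal M|+2\sqrt{Na}$.

*Proof.* The error bounds are union bounds. Part 1 follows from (1), with the seed included in the eavesdropper's state. For part 2, give the seed to the eavesdropper as well. Conditioned on it, her state is a tensor product. Replace the $N$ message-dependent factors by $U(\mathcal C)$ one at a time. The total expected change is at most $Na$, so (1) applies again. $\square$

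## 4 Semantic Security with BRI Functions

### 4.1 BRI functions and the second eigenvalue

We first remove the dimension from the eigenvalue bound of [1]. For independent codewords, the corresponding Rényi bound is due to Cheng and Gao [7].

**Proposition 4.1.** For every BRI function $f$ and every $(q,I)$-bounded channel $U$,
$$a(f,U)\le2\Big(2^I\max_m\lambda_2(f,m)\Big)^{1/q}.$$

*Proof.* Fix $m$ and self-adjoint contractions $\Lambda_s$. Put
$$B_{cs}=\frac{1[f_s(c)=m]}{d_{\mathcal C}}-\frac1{|\mathcal S|},\qquad H_c=\sum_sB_{cs}\Lambda_s.$$
Biregularity gives
$$\mathbb E_S\big(U(f_S^{-1}(m))-U(\mathcal C)\big)(\Lambda_S)=\mathbb E_cU(c)(H_c). \tag{4}$$
Let $\Pi$ be the projection onto constant vectors. Then $BB^T=\frac{|\mathcal C|}{|\mathcal S|}(P_{f,m}-\Pi)$, so (2) yields $\mathbb E_cH_c^2\le\lambda_2(f,m)$.

Since $\|H_c\|\le2$, we have $|H_c|^q\le2^{q-2}H_c^2$. By Definition 2.1 and concavity, (4) is at most $(2^{I+q-2}\lambda_2(f,m))^{1/q}$. Now take the supremum over the $\Lambda_s$. $\square$

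The next statement limits both this method and all others. Its second part is the usual random-sign lower bound for extractors (cf. [3]).

**Proposition 4.2.** Let $f$ be biregular with $|\mathcal M|\ge4$.

1. $\max_m\lambda_2(f,m)\ge(|\mathcal M|-1)/|\mathcal S|$.
2. Some classical channel $U$ with a one-bit output satisfies $a(f,U)\ge\frac15\sqrt{|\mathcal M|/|\mathcal S|}$.

*Proof.* Choose $m$ with $d_{\mathcal S}\le|\mathcal C|/|\mathcal M|$, so that $d_{\mathcal C}\le|\mathcal S|/|\mathcal M|$. The matrix $P_{f,m}$ has rank at most $|\mathcal S|$ and trace $|\mathcal S|/d_{\mathcal C}\ge|\mathcal M|$. This proves part 1.

For part 2, take independent uniform signs $\xi_s$ and put $h_c=\sum_sB_{cs}\xi_s$. Let $U(c)$ output the sign of $h_c$, and let $\Lambda_s$ be $\xi_s$ times this output. By (4), $a(f,U)\ge\mathbb E_c|h_c|$. Khintchine's inequality with constant $2^{-1/2}$ [24] gives
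$$\mathbb E_\xi|h_c|\ge(2d_{\mathcal C})^{-1/2}-|\mathcal S|^{-1/2}\ge\tfrac15\sqrt{|\mathcal M|/|\mathcal S|}.$$
Some choice of signs attains this bound on average over $c$. $\square$

Thus a bound in terms of $2^I\lambda_2$ is useful only if the seed has about $\log|\mathcal M|+I$ bits. Moreover, any biregular function with $a(f,U)\le\varepsilon$ for all one-bit channels needs
$$\log|\mathcal S|\ge\log|\mathcal M|+2\log(1/\varepsilon)-5. \tag{5}$$

### 4.2 Extracting permutations

Fix an integer $\ell\ge1$ and put $\tau=2^{-\ell}$.

**Definition 4.3.** An **$(L,\kappa,t,k,w)$-extractor** is a family of permutations $\pi_z$ of $\{0,1\}^L$, indexed by $z\in\{0,1\}^t$, with the following property. If $\mathsf E_z(x)$ denotes the first $k$ bits of $\pi_z(x)$, then for every source and an independent uniform $Z$,
$$\Delta(\mathsf E_Z(X)|ZE)\le w\big(\tau+g_\kappa(X|E)\big).$$

The property is preserved when $\kappa$, $t$ or $w$ is increased, or $k$ is decreased. We start with a form of the leftover hash lemma.

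**Lemma 4.4.** For $k\le b/2$ there is a $(b,\,k+2\ell,\,b,\,k,\,2)$-extractor.

*Proof.* Write $y=(y_0,y_1)$, where $y_0$ has $k$ bits and $y_1\in\mathbb F_{2^{b-k}}$. For $z\in\mathbb F_{2^{b-k}}$ put
$$\pi_z(y)=(y_0+[zy_1]_k,\ y_1),$$
where $[\cdot]_k$ keeps the first $k$ bits.

The matrix with entries $\Pr_Z[\mathsf E_Z(y)=\mathsf E_Z(y')]-2^{-k}$ is a projection. Indeed, it vanishes for $y_1\ne y_1'$, and on each block $y_1=y_1'$ it projects off the constant vector.

Given self-adjoint contractions $\Lambda_{z,u}$, set
$$H_y=\mathbb E_z\sum_u\big(1[\mathsf E_z(y)=u]-2^{-k}\big)\Lambda_{z,u}.$$
The distance to be bounded is the supremum of $\sum_y\omega_y(H_y)$. We have $\|H_y\|\le2$, and (2) gives $\sum_yH_y^2\le2^k$.

Put $Q_y=\min\{1,H_y^2/\tau^2\}$. Then $H_y\le\tau+2Q_y$ and $\sum_yQ_y\le2^{k+2\ell}$, which proves the claim. $\square$

Next we shorten a source while nearly preserving its entropy rate. Let $b\le L\le Tb$ and $T\le2^\ell$. Pad $x\in\{0,1\}^L$ with zeros and split it into $x_0,\dots,x_{T-1}\in\mathbb F_{2^b}$. Let $0<\eta\le1$, and assume that $t_0:=\lceil6\ell/\eta\rceil\le b$. For $z$ in a fixed set of $2^{t_0}$ field elements, define
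$$y_z(x)=\sum_{i<T}x_iz^i.$$

**Lemma 4.5.** Let $\kappa\ge0$ and $\kappa'=\dfrac{\kappa}{(1+\eta)T}-3\ell$. For every source and an independent uniform $Z$,
$$g_{\kappa'}(y_Z(X)|ZE)\le3\tau+2g_\kappa(X|E).$$

*Proof.* Take operators $0\le Q_{z,y}\le1$ with $\sum_yQ_{z,y}\le2^{\kappa'}$ for each $z$. Their success probability is $\sum_x\omega_x(H_x)$, where
$$H_x=\mathbb E_zQ_{z,y_z(x)},\qquad0\le H_x\le1.$$

Put $p=\lfloor(1+\eta)T\rfloor$. For independent $z_1,\dots,z_p$,
$$H_x^p=\mathbb E_{\mathbf z}A_{\mathbf z,x},\qquad A_{\mathbf z,x}=Q_{z_1,y_{z_1}(x)}\cdots Q_{z_p,y_{z_p}(x)}.$$
Call $\mathbf z$ good if it has at least $T$ distinct entries. Otherwise, at least $p-T+1\ge\eta T$ entries repeat one of fewer than $T$ earlier values. A union bound over their positions gives
$$\Pr[\mathbf z\text{ is not good}]\le2^p\,2^{-(t_0-\ell)\eta T}\le2^{2T-5\ell T}\le\tau^{p+1}.$$

Let $K_x=\mathbb E_{\mathbf z}\,1[\mathbf z\text{ good}]\,A_{\mathbf z,x}$. Then $\|H_x^p-K_x\|\le\tau^{p+1}$, and hence
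$$H_x^{2p}\le2K_x^*K_x+2\tau^{2p+2}. \tag{6}$$

For good $\mathbf z$, the values $y_{z_1}(x),\dots,y_{z_p}(x)$ determine $x$ by interpolation. Therefore
$$\sum_xA_{\mathbf z,x}^*A_{\mathbf z,x}\le\sum_{y_1,\dots,y_p}Q_{z_p,y_p}\cdots Q_{z_1,y_1}^2\cdots Q_{z_p,y_p}\le2^{p\kappa'}.$$
The last step sums over $y_1,y_2,\dots$ in turn and uses $Q^2\le Q$. By operator convexity of $A\mapsto A^*A$, we obtain $\sum_xK_x^*K_x\le2^{p\kappa'}$.

The function $\phi(u)=u/(u+\tau^{2p})$ is operator monotone on $[0,\infty)$. For scalars it satisfies
$$h\le\tau+2\phi(h^{2p})\quad(0\le h\le1),\qquad\phi(u+v)\le\phi(u)+v\tau^{-2p}.$$
Put $Q'_x=\phi(2K_x^*K_x)$. From (6) and $\tau\le1/2$,
$$H_x\le\tau+4\tau^2+2Q'_x\le3\tau+2Q'_x.$$
Finally, $0\le Q'_x\le1$ and $\sum_xQ'_x\le2^{1+p(\kappa'+2\ell)}\le2^\kappa$. The claim follows. $\square$

**Lemma 4.6.**

1. Assume the setting of Lemma 4.5. An $(L-b,\kappa-b,t,k,w)$-extractor $\mathsf E$ and a $(b,\kappa',t',k',w')$-extractor $\mathsf F$ yield an extractor with parameters
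$$\big(L,\ \kappa,\ t_0+t+\max\{t'-k,0\},\ k+k',\ w+4w'\big).$$
2. An $(L,\kappa,t,k,w)$-extractor and an $(L-k,\kappa-k,t',k',w')$-extractor yield an $(L,\kappa,t+t',k+k',w+w')$-extractor.

*Proof.* For part 1, map $X$ to $(Y,X')$, where $Y=y_{Z_0}(X)$ and $X'$ consists of the last $L-b$ bits of $X$. This is a bijection for each value of $Z_0$.

Apply the permutation of $\mathsf E$ to $X'$, obtaining the output $O=\mathsf E_Z(X')$. Then apply the permutation of $\mathsf F$ to $Y$. Its seed is the first $t'$ bits of $(O,Z')$, where $Z'$ consists of $\max\{t'-k,0\}$ fresh bits. Finally, move $O$ and the output of $\mathsf F$ to the front. Every step is invertible.

By Lemma 2.2,
$$\Delta(O|YZ_0ZE)\le w\big(\tau+g_\kappa(X|E)\big).$$
At this cost we may replace $O$ by a uniform string independent of all the conditioning variables. After the replacement, the distance of the joint output from uniform is at most
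$$w'\big(\tau+g_{\kappa'}(Y|Z_0E)\big)\le4w'\big(\tau+g_\kappa(X|E)\big),$$
by Lemma 4.5.

For part 2, apply the second extractor, with a fresh seed, to the last $L-k$ bits of $\pi_Z(X)$. Let $O$ and $O'$ be the two outputs. Then
$$\Delta(OO'|ZZ'E)\le\Delta(O'|OZZ'E)+\Delta(O|ZE),$$
and Lemma 2.2 bounds the first term. $\square$

Iterating these operations gives the following theorem. The parameters are worked out in the Appendix.

**Theorem 4.7.** For each $\alpha\in(0,1)$ there is an integer $C$ with the following property. Whenever $\log L\le\ell\le L/C$ and $1\le k\le(1-\alpha)L$, there is an
$$(L,\ k+\alpha L,\ C\ell,\ k,\ L^3)\text{-extractor}.$$
For fixed $\alpha$, its permutations and their inverses are computable deterministically in time polynomial in $L$.

In particular, if the conditional min-entropy $-\log g_0(X|E)$ is at least $k+\alpha L+\ell$, the output is within $2L^32^{-\ell}$ of uniform.

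### 4.3 BRI modular codes

**Theorem 4.8.** For each $\alpha\in(0,1)$ there is $C$ such that the following holds for integers $L,k,\ell$ with $\log L\le\ell\le L/C$ and $1\le k\le(1-\alpha)L$. There is a BRI function $f$ with
$$\mathcal C=\{0,1\}^L,\qquad\mathcal M=\{0,1\}^k,\qquad\log|\mathcal S|\le k+C\ell,$$
such that every $(q,I)$-bounded channel $U$ satisfies
$$a(f,U)\le L^4\Big(2^{-\ell}+2^{(k+I-(1-\alpha)L)/q}\Big). \tag{7}$$
For fixed $\alpha$, both evaluation of $f$ and uniform sampling from $f_s^{-1}(m)$ take time polynomial in $L$.

*Proof.* Take the extractor of Theorem 4.7, with seed length $t=C\ell$ and $C\ge2$. For $L$ of its seeds, replace $\pi_z$ by the $L$ cyclic shifts of the coordinates. This increases the distance from uniform by at most $2L2^{-t}\le2\tau$.

For $s=(z,v)$ with $v\in\{0,1\}^k$, define
$$f_s(c)=\mathsf E_z(c)+v.$$
This function is biregular, with $d_{\mathcal S}=2^{L-k}$ and $d_{\mathcal C}=2^t$. A uniform preimage of $m$ is $\pi_z^{-1}(m+v,r)$, where $r$ is a uniform string of $L-k$ bits.

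Since $k<L$, two strings differing in one bit have the same first $k$ bits after a suitable cyclic shift. The graph of $P_{f,m}$ therefore contains the hypercube. It is connected, so $f$ is BRI.

For each $m$, the string $m+v$ is uniform and independent of $z$. Consequently
$$a(f,U)=\Delta(\mathsf E_Z(X)|ZE),$$
where $X$ is uniform on $\mathcal C$ and $E$ is the output of $U$. Theorem 4.7 and Lemma 2.2 now give (7). $\square$

By (5), the term $C\ell$ cannot be improved by more than a constant factor when $\ell$ exceeds a sufficiently large multiple of $\log L$. This concerns functions that must work for all bounded channels. A code adapted to one known channel needs no seed [1].

We can now prove the main result.

**Theorem 4.9.** Let $W$ and $V$ be classical-quantum channels with a common input set and outputs on separable Hilbert spaces. Let $P$ be finitely supported, and let
$$0<R<\chi(P;W)-\chi(P;V).$$
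There is a constant $C=C(W,V,P,R)$ such that the following statements hold for all $n\ge C$.

1. For every integer $\ell$ with $\log n\le\ell\le n/C$, there is a BRI modular code of blocklength $n$ with $k=\lceil nR\rceil$ message bits and
$$\text{maximum error}\le2^{-n/C},\qquad\text{leakage}\le2^{-\ell},\qquad\log|\mathcal S|\le k+C\ell.$$
Its security function is that of Theorem 4.8.
2. There is a derandomized modular code of blocklength $n$ and rate at least $R$ whose maximum error and leakage are both at most $2^{-n/C}$.

*Proof.* Choose $R_B<\chi(P;W)$ and $R_E>\chi(P;V)$ with
$$3\gamma:=R_B-R_E-R>0.$$
Put $L=\lceil nR_B\rceil$, $\alpha=\gamma/R_B$ and $\sigma=PV$.

For $x$ in the support of $P$ we have $V(x)\le\sigma/P(x)$. We can therefore fix $\beta\in(1,2]$ such that
$$\sum_xP(x)D_\beta(V(x)\|\sigma)<R_E,$$
with all terms finite. Call a word typical if its letters lie in the support of $P$ and its letter frequencies are within a fixed $\delta$ of $P$. For small enough $\delta$, every typical word satisfies
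$$D_\beta\big(V^{\otimes n}(x^n)\|\sigma^{\otimes n}\big)\le nR_E. \tag{8}$$

By lower semicontinuity, $W$ can be followed by a channel with finite-dimensional output so that the Holevo information still exceeds $R_B$. The finite-dimensional coding theorem, in the form used in [1], then gives the transmission code. For all large $n$ it has $2^L$ typical codewords and maximum error $2^{-\Omega(n)}$.

By (3) and (8), the induced channel $U$ is $(q,nR_E)$-bounded, with $q=\beta/(\beta-1)$. Also,
$$k+nR_E-(1-\alpha)L\le1-2\gamma n.$$
Apply Theorem 4.8 with $20\ell$ in place of $\ell$. Its hypotheses hold if $C$ is large enough. For $n$ and $C$ large, we also have $L^4\le2^{5\ell}$ and $k\le2^{2\ell}$, and
$$a(f,U)\le L^4\big(2^{-20\ell}+2^{(1-2\gamma n)/q}\big)\le2^{1-15\ell}.$$
Lemma 3.2 proves part 1.

For part 2, fix $R'$ strictly between $R$ and $\chi(P;W)-\chi(P;V)$. Use the construction above at rate $R'$ and blocklength $n'$, with $\ell$ a small constant multiple of $n'$. Both $a(f,U)$ and the error are then $2^{-\Omega(n')}$.

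The seed has $O(n')$ bits, so it fits into a constant number $N_0$ of codewords. Choose a constant $N$ with $NR'>(N+N_0)R$. Apply Lemma 3.2 with $n'=\lfloor n/(N+N_0)\rfloor$, and fill the unused positions with a fixed letter. $\square$

**Remark 4.10 (quantum channels).** For a quantum wiretap channel, prepend a finite ensemble of states on $j$ inputs. Theorem 4.9 applies to the resulting classical-quantum channel. These codes therefore achieve every rate below the multi-letter secrecy capacity formula of [1]. The same argument covers classical prefix channels.

**Remark 4.11 (continuous inputs).** The security proof uses the transmission code only through (8). For example, let $V(x)$ be a thermal state of mean photon number $\bar N$, displaced by $x\in\mathbb C$. Take any code with $\sum_i|x_i|^2\le n\mathcal E$ for every codeword, where $\mathcal E>0$. Let $\sigma$ be thermal with mean photon number $\bar N+\mathcal E$.

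For $\beta$ near 1, the photon-number generating function of a displaced thermal state shows that $D_\beta(V(x)\|\sigma)$ is an increasing affine function of $|x|^2$. At $|x|^2=\mathcal E$ it tends to $G(\bar N+\mathcal E)-G(\bar N)$ as $\beta\downarrow1$, where $G(u)=(u+1)\log(u+1)-u\log u$. Hence (8) holds for every $R_E$ above this value, with $\beta$ close enough to 1. Theorem 4.8 then secures the code at a rate cost arbitrarily close to $R_E$.

## 5 Functions without Short Cycles

Some classical extractors fail against quantum side information [25], and the general relation between the two notions is studied in [26]. We show that, in the algebraic model, the failure occurs for typical functions with few seeds.

The attack uses Watrous's subgroup membership test [27]. The group is defined by local relations, much like the solution groups of [28].

**Theorem 5.1.** Let $\mathcal B$ be a finite bipartite graph on $\mathcal C\sqcup\mathcal S$ with no cycles of length 4 or 6. Suppose each vertex of $\mathcal C$ has degree at most $D$, where $D\ge1$. Then there are a von Neumann algebra, states $\sigma$ and $U(c)$, and self-adjoint unitaries $\Lambda_s$ such that
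$$U(c)\le4D\,\sigma,\qquad\sigma(\Lambda_s)=0,\qquad U(c)(\Lambda_s)=1[c\text{ is adjacent to }s].$$

*Proof.* For each $c$, take a copy $A_c$ of $\mathbb F_2^{1+\lceil\log D\rceil}$, so that $|A_c|\le4D$. Assign to the neighbours $s$ of $c$ distinct elements $a_{c,s}\in A_c$ with first coordinate 1. The Cayley graph of $A_c$ with respect to these elements is simple and bipartite.

Let $\Gamma$ be the free product of the groups $A_c$ and of groups $\langle a_s\rangle$ of order two, modulo the relations $a_s=a_{c,s}$. We claim that all these groups embed in $\Gamma$, and that
$$a_s\in A_c\iff c\text{ is adjacent to }s. \tag{9}$$

Let $Y$ be the cone over $\mathcal B$ with apex $o$. Give each triangle $osc$ the Euclidean metric with a right angle at $s$ and $|os|=|sc|=1$. Assign the group $A_c$ to the vertex $c$. Assign $\langle a_s\rangle$ to the vertex $s$ and to the open edges $sc$. Assign the trivial group to all simplices containing $o$. This is a simple complex of groups with direct limit $\Gamma$.

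Its local developments have the following vertex links.

- At $o$, the link is $\mathcal B$, with edges of length $\pi/4$.
- At $s$, it is $K_{2,\deg s}$, with edges of length $\pi/2$.
- At $c$, it is the Cayley graph of $A_c$ with each edge subdivided into two edges of length $\pi/4$.

Every cycle in these links has length at least $2\pi$.

We use the following case of [29, Theorem II.12.28]. A simple complex of groups over a finite, simply connected Euclidean 2-complex is strictly developable if its local links satisfy this cycle condition, and its development is CAT(0). Thus $\Gamma$ acts by isometries on a CAT(0) complex containing $Y$, with exactly the prescribed stabilizers and links. In particular, the groups embed.

Suppose that $a_s\in A_c$, although $s$ and $c$ are not adjacent. Then $a_s$ fixes both vertices, and hence the unique geodesic between them. Local geodesics are geodesics in a CAT(0) space, so there are two cases.

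- If their distance in $\mathcal B$ is at least 5, the geodesic is the path $s,o,c$.
- If the distance is 3, unfold the three triangles along a path $s,c',s',c$. The vertices become $o=(0,0)$, $s=(1,0)$, $c'=(1,1)$, $s'=(0,1)$ and $c=(-1,1)$. The straight segment from $s$ to $c$ crosses $oc'$ and $os'$ at interior points, and is the geodesic.

In both cases the geodesic contains a point with trivial stabilizer. This contradicts $a_s\ne1$ and proves (9).

Now take the von Neumann algebra generated by the left translations of $\ell^2(\Gamma)$. Let $\Lambda_s$ be translation by $a_s$. Let $\sigma$ be the vector state of the basis vector $e_1$ at the identity, and let $U(c)$ be the vector state of $|A_c|^{-1/2}\sum_{h\in A_c}e_h$.

The values on $\Lambda_s$ follow from (9). Every $A\ge0$ in the algebra commutes with right translations, so Cauchy–Schwarz gives
$$U(c)(A)\le\sum_{h\in A_c}\langle e_h,Ae_h\rangle=|A_c|\,\sigma(A).\qquad\square$$

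Apply this to the graph $\{(c,s):f_s(c)=m\}$ of a biregular function. If that graph has no cycles of length 4 or 6, max-information $\log d_{\mathcal C}+2$ suffices to distinguish $m$ from every other message, with norm distance at least 1 for every seed. For such functions with $\lambda_2=O(1/d_{\mathcal C})$, Proposition 4.1 therefore locates the security threshold up to an additive constant.

**Corollary 5.2.** Let $k=\lceil3L/4\rceil$ and $D=L^2$. Let $F_1,\dots,F_D:\{0,1\}^L\to\{0,1\}^k$ be independent uniformly random functions, or the first $k$ bits of independent uniformly random permutations. With probability $1-o(1)$, there is side information in a von Neumann algebra for a uniform $X$ such that
$$-\log g_0(X|E)\ge L-2\log L-2,\qquad\Delta(F_Z(X)|ZE)\ge1-o(1).$$

*Proof.* Join $x$ to the vertices $(i,F_i(x))$. For $j\in\{2,3\}$, a cycle of length $2j$ uses $j$ distinct indices $i$. The probability that a given $x$ lies on such a cycle is at most
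$$D^j2^{(j-1)L-jk}=o(1).$$
By Markov's inequality, with probability $1-o(1)$ only an $o(1)$ fraction of the strings lie on these cycles. Delete them and apply Theorem 5.1. Put $U(x)=\sigma$ for the deleted strings.

The bound $U(x)\le4D\sigma$ gives $g_0\le4D2^{-L}$. Testing with the operators $\Lambda_{(i,y)}$ shows that $\Delta$ is at least $1-2^{-k}$ times the fraction of strings retained. $\square$

Against classical sources, the same uniformly random functions extract with error $o(1)$ from min-entropy $k+\log L$, by the standard union bound [3]. Theorem 4.7 withstands a linear entropy deficiency in the algebraic model, also with polynomially many seeds. It does so with structured functions, since Corollary 5.2 rules out random ones.

## 6 Further Perspectives

Our construction loses an arbitrarily small but fixed fraction $\alpha$ of the code length, and the constant in the seed length depends on $\alpha$. It remains open whether a seed excess of $O(\log(n/\varepsilon))$ is compatible with an optimal second-order rate for all bounded channels.

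The attack of Section 5 becomes finite dimensional whenever $\Gamma$ is residually finite, because a suitable finite quotient then preserves (9). We have not proved residual finiteness. The security of random functions against all finite-dimensional eavesdroppers is therefore not decided here.

## Appendix: Proof of Theorem 4.7

All lengths below are at most $2^\ell$, so the condition $T\le2^\ell$ of Lemma 4.5 holds. Fix $\theta\in(0,1]$. Constants may depend on $\theta$, and we write $\nu=L/\ell$.

**Step 1.** *There is $C_1(\theta)$ such that, for $\ell\le k\le L/C_1$, there is an $(L,\theta L,t,k,L)$-extractor with $t\le C_1\ell\log(2k/\ell)$.*

Put
$$b_0=\lceil96\ell/\theta\rceil,\qquad b_{i+1}=b_i+\lceil\theta b_i/16\rceil.$$
Let $r$ be least with $b_r-b_0\ge k$. Geometric growth gives $r=O(\log(2k/\ell))$ and $\sum_{i<r}b_i=O(k)$. For large $C_1$, this sum is at most $\theta L/2$.

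Put $B_i=\sum_{i\le j<r}b_j$. We construct extractors $\mathsf E_i$ with input length $L-B_i$, list parameter $\theta L-B_i$ and output length $b_i-b_0$. Start with the identity and an empty output for $\mathsf E_0$.

To obtain $\mathsf E_{i+1}$, apply Lemma 4.6(1) with $\mathsf E=\mathsf E_i$, $b=b_i$, $T=\lceil L/b_i\rceil$ and $\eta=1$. Here $T\le2L/b_i$, so
$$\kappa'\ge\theta b_i/8-3\ell\ge\lceil\theta b_i/16\rceil+2\ell.$$
Lemma 4.4 therefore supplies $\mathsf F$, with $b_{i+1}-b_i$ output bits and a seed of $b_i$ bits. Each round uses $6\ell+b_0$ fresh bits and adds 8 to $w$. Since $8r\le L$, the extractor $\mathsf E_r$ has the required parameters.

**Step 2.** *There is $C_2(\theta)$ such that, for $\nu\ge C_2$, there is an $(L,\theta L,C_2\ell,k,L^2)$-extractor with $k\ge\ell\log^2\nu$.*

Let $C_1=C_1(\theta/4)$, and fix an integer $K\ge48+C_1(2+\log K)$. Put $T=\lceil8/\theta\rceil$ and $J=\lceil2\log\log\nu\rceil$, and define
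$$L_j=\Big\lceil\frac L{T^j}\Big\rceil,\qquad\kappa_j=\frac{\theta(1+2^{-j})L}{2T^j},\qquad t_j=2^jK\ell,\qquad\eta_j=2^{-j-3}.$$

The quantity $(2T)^J$ is bounded by a fixed power of $\log\nu$. For large $\nu$ and all $j\le J$, we therefore have
$$\kappa_{j+1}\le\frac{\kappa_j}{(1+\eta_j)T}-3\ell,\qquad\kappa_j-L_{j+1}\ge\frac{\theta L_j}4,$$
$$\frac{6\ell}{\eta_j}\le L_{j+1},\qquad t_{j+1}\le\frac{L_j-L_{j+1}}{C_1}.$$
For the first inequality, use
$$\frac{\kappa_j}{(1+\eta_j)T}-\kappa_{j+1}\ge\frac{\theta\,2^{-j-3}L}{T^{j+1}}.$$
For the second, use $\kappa_j\ge\theta L/(2T^j)$ and $L_{j+1}\le\theta L/(8T^j)+1$.

By downward induction we construct $(L_j,\kappa_j,t_j,t_{J+1},w_j)$-extractors $\mathsf G_j$. Step 1 gives $\mathsf G_J$ with $w_J\le L$, since $C_1\ell(J+2+\log K)\le t_J$.

For $j<J$, apply Lemma 4.6(1) with $b=L_{j+1}$, $\eta=\eta_j$ and $\mathsf F=\mathsf G_{j+1}$. For $\mathsf E$, take the extractor of Step 1 on the remaining $L_j-L_{j+1}$ bits, with output length $t_{j+1}$. This output supplies the whole seed of $\mathsf G_{j+1}$. The total seed length is at most
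$$48\cdot2^j\ell+C_1\ell(j+2+\log K)\le t_j,$$
and $w_j\le L+4w_{j+1}$.

Thus $w_0\le4^{J+1}L\le L^2$ for large $\nu$. Since $t_{J+1}\ge\ell\log^2\nu$, the extractor $\mathsf G_0$ proves the claim.

**Step 3.** *There is $C_3(\theta)$ such that, for $\nu\ge C_3$, there is an $(L,\theta L,C_3\ell,k,2L^2)$-extractor with $k\ge L/C_3$.*

Apply Lemma 4.6(1) with $T=\lceil8/\theta\rceil$, $b=\lceil L/T\rceil$ and $\eta=1$. For large $\nu$,
$$L-b\ge L/2,\qquad\theta L-b\ge\theta L/2,\qquad\kappa'\ge\theta b/4.$$
Take $\mathsf E$ from Step 2 at rate $\theta/2$. It outputs at least $\ell\log^2(\nu/2)$ bits.

Take $\mathsf F$ from Step 1 at rate $\theta/4$, with output length $\lfloor b/C_1(\theta/4)\rfloor$. It needs only $O(\ell\log\nu)$ seed bits, which $\mathsf E$ supplies when $\nu$ is large. The resulting value of $w$ is at most $L^2+4L\le2L^2$.

**Step 4.** Put $\kappa=k+\alpha L\le L$, and apply Step 3 repeatedly with $\theta=\alpha$, using Lemma 4.6(2). While fewer than $k$ bits have been output, the remaining length and the remaining list parameter are both at least $\alpha L$. For large $\nu$, each round therefore outputs at least $\alpha L/C_3$ further bits.

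At most $1+C_3/\alpha$ rounds are needed. The total seed length is $O_\alpha(\ell)$, and $w=O_\alpha(L^2)\le L^3$ once $C$ is large enough.

The construction consists of polynomially many coordinate permutations and maps from Lemmas 4.4 and 4.5. Each is evaluated and inverted by arithmetic in a binary field of degree at most $L$. Such fields can be constructed deterministically in polynomial time [30]. $\square$
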